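\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\TS}{T_n^{(S)}}

\title{A Short Proof of the Efficiency Classification\\ of Filtration Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage tests for mediation first discard hypotheses for which both effects
appear to vanish. The corresponding estimator replaces a base estimator by a
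constant whenever this happens. Leibovici and Goldberg classified its relative
efficiency by two limits: the probability of filtration and the standardized
distance of the estimand from the constant. We derive all cases of the
classification from one observation, that a quantity equal to either $x$ or $t$
lies between $\min\{x,t\}$ and $\max\{x,t\}$. No auxiliary lemma is needed.
Read literally, the original statement has counterexamples. Our version makes
explicit two conditions used in the original proof, weakens one of them, and
gives an exact criterion in the one case that fails even under both. We then
show that none of these qualifications can be removed.

\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 62F12; secondary 62F05.\\
\textbf{Keywords and phrases:} Filtration, Hodges' estimator, mean squared
error, mediation, moving parameters.
\end{abstract}

\section{Introduction}

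Mediation analysis asks whether an exposure acts on an outcome through an
intermediate variable. In a genome-wide study, for example, every methylation
site is a candidate for carrying the effect of a childhood exposure to an adult
trait \citep{huang}. Each candidate has two regression coefficients, $\gamma$
and $\beta$, and the null hypothesis is $\gamma\beta=0$. The usual tests are
conservative when both coefficients vanish, a frequent situation in such studies
\citep{barfield}.

A possible remedy is to test in two stages: a filtration test discards the
candidates that seem to have $\gamma=\beta=0$, and a base test is applied to the
rest \citep{djord,xu}. \citet{lg} associated with this procedure an estimator
that equals a constant when filtration occurs and equals a base estimator
otherwise. Their main result, Theorem~5.2, compares the mean squared error (MSE)
of the two estimators along a sequence of parameter points. The comparison is in
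terms of the limit filtration probability $L$ and the limit standardized
distance $K$ between the estimand and the constant.

The prototype of this construction is Hodges' estimator \citep{lecam}.
\citet{lp} showed that sparse estimators have unbounded scaled maximal risk, by
retaining only the loss on the event that the estimator vanishes. Their bound
already contains the case $L>0$, $K=\infty$. For thresholding a normal mean,
\citet{pl} found the limit distributions under moving parameters, and \citet{dj}
studied the inflation of the risk near the threshold. For a general estimator and
a general filter, the only proof of the classification that we know of is that
of \citet{lg}.

That proof splits the MSE according to whether filtration occurs, and then
argues separately in three regimes. For $L=1$ it uses uniform integrability. For
$0<L<1$ it uses an auxiliary lemma, argued by contradiction through subsets of
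prescribed probability, subsequences and a normal limit. For $L=0$ it notes that
the two estimators agree with probability tending to one, which does not suffice
for comparing their MSEs.

In this work we keep the initial splitting and replace all three arguments by
one pointwise inequality with a free parameter $t$. Large $t$ settles $L=0$ and
$L=1$, and small $t$ settles $0<L<1$. Only the definition of convergence in
distribution and monotone convergence are used. The inequality itself is
classical. It is the comparison behind the Neyman--Pearson lemma and behind the
formula of \citet{ru} for conditional value-at-risk, and our use of it is in the
spirit of Le~Cam's first lemma \citep[Lemma~6.4]{vdv}, with squared error in the
role of the likelihood ratio.

The original statement is not true exactly as printed. It omits two conditions on
which its proof relies, and even with them its claim for $L=0$ can fail when
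$K=\infty$, already for Hodges' estimator. We prove every other claim, and
determine exactly when that one holds. If the MSE is taken in the asymptotic,
trimmed sense, the same inequality gives the claim for $L=0$ without exception.

Section~\ref{sec:filt} sets up the estimators and the assumptions.
Section~\ref{sec:la} states the classification, shows that its conditions are
necessary, and applies it to the product statistic. Section~\ref{sec:concl}
concludes, and the Appendix contains the proofs.

\section{Filtration}\label{sec:filt}

\subsection{Shrinkage Estimators}

Fix a point $\theta_0$ and a sequence of parameter points $\theta_n$. At stage
$n$, probabilities and expectations are taken under $\theta_n$. Let $T_n$
estimate the real quantity $\psi(\theta_n)$, and let $S_n$ be a filtration
statistic with rejection region $Q_n$. The filtration event and the filtration
estimator are
\[
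A_n=\{S_n\notin Q_n\},\qquad
\TS=T_n\ind{A_n^c}+\psi(\theta_0)\ind{A_n}.
\]
The dependence between $S_n$ and $T_n$ is arbitrary. Write $L_n=P(A_n)$ and
$\Delta_n=|\psi(\theta_n)-\psi(\theta_0)|$, and let $\sigma_{T_n}\in(0,\infty)$
be the standard deviation of $T_n$. As in \citet{lg}, we suppose that the limits
\[
L=\lim L_n\in[0,1],\qquad K=\lim\Delta_n/\sigma_{T_n}\in[0,\infty]
\]
exist.

\subsection{Definitions and Assumptions}

Efficiency is measured by the ratio
\[
M_n=\frac{\MSE(\TS)}{\MSE(T_n)}
=\frac{\E[(\TS-\psi(\theta_n))^2]}{\E[(T_n-\psi(\theta_n))^2]}.
\]
In the terminology of \citet{lg}, $\TS$ is \emph{much more efficient},
\emph{more efficient}, \emph{equivalent}, \emph{less efficient} or \emph{much
less efficient} when the limit of $M_n$ lies in $\{0\}$, $(0,1)$, $\{1\}$,
$(1,\infty)$ or $\{\infty\}$, respectively. We do not assume that $M_n$
converges, and use each term when all limit points lie in the corresponding set.

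\begin{assumption}\label{as:law}
For some rate $r_n>0$, the error $Y_n=r_n(T_n-\psi(\theta_n))$ converges in
distribution to a variable $Y$ with mean $0$ and variance $1$.
\end{assumption}

This is Assumption~5.1 of \citet{lg} along $\theta_n$, with the rate scaled to
make the variance one. The limit must be understood as nondegenerate, since every
estimator has the limit $0$ for a small enough $r_n$. We put $k_n=r_n\Delta_n$.

\begin{assumption}\label{as:mom}
The second moments converge: $\E[Y_n^2]\to1$.
\end{assumption}

The original proof uses this condition in another form. It asserts that the
variables $Y_n^2/\var(Y_n)$ are uniformly integrable, which does not follow from
Assumption~\ref{as:law}. That assertion implies Assumption~\ref{as:mom}. Indeed,
these variables have mean at least one, so no subsequence of them can tend to
zero in probability. Hence $\var(Y_n)$ is bounded, $Y_n^2$ is uniformly
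integrable, and $\E[Y_n^2]\to\E[Y^2]$.

\section{Local Asymptotic Analysis}\label{sec:la}

\subsection{Classification of Filtration Estimators}

The following is Theorem~5.2 of \citet{lg}, with the necessary qualifications.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:law} and~\ref{as:mom} hold.
\begin{enumerate}[label=\roman*.]
\item If $L=1$, then $M_n\to K^2$. Thus $\TS$ is much more efficient, more
efficient, equivalent, less efficient or much less efficient according as $K=0$,
$0<K<1$, $K=1$, $1<K<\infty$ or $K=\infty$.
\item Let $0<L<1$. If $K=\infty$, then $\TS$ is much less efficient. If
$K<\infty$, all limit points of $M_n$ lie in $[LK^2,LK^2+1]$, and they lie in
the interior provided that
\begin{equation}\label{eq:atom}
P(Y=0)<\min\{L,1-L\}.
\end{equation}
In particular, for $K=0$ and under \eqref{eq:atom}, $\TS$ is more efficient. For
$0<K<\infty$ it can be more efficient, equivalent or less efficient.
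\item If $L=0$, then $M_n=(1+o(1))(1+k_n^2L_n)$. Thus $\TS$ is equivalent to
$T_n$ if and only if $k_n^2L_n\to0$, which is automatic when $K<\infty$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:atom} holds for every continuous limit distribution. It
replaces the normal limit invoked in the proof of Lemma~A.1 of \citet{lg}.

The proof rests on the fact that, for numbers $x$, $t$ and an event $A$,
\begin{equation}\label{eq:key}
\min\{x,t\}\;\le\;x\ind{A^c}+t\ind{A}\;\le\;\max\{x,t\}=x+t-\min\{x,t\}.
\end{equation}
With $x=Y_n^2$, the middle term is the loss that would be incurred if filtration
had a fixed price $t$. The outer terms do not involve the filter, and
$\min\{Y_n^2,t\}$ is a bounded continuous function of $Y_n$. One can therefore
pass to the limit without knowing anything about the joint law of $S_n$ and
$T_n$.

Risk is also commonly measured by trimming the loss at a level $b$ that grows
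after $n$ does \citep[see, e.g.,][]{hansen}. Put
$W_n=r_n^2(\TS-\psi(\theta_n))^2$ and
\[
\underline M=\lim_{b\to\infty}\liminf_{n\to\infty}\E[\min\{W_n,b\}],\qquad
\overline M=\lim_{b\to\infty}\limsup_{n\to\infty}\E[\min\{W_n,b\}].
\]
For $T_n$ itself both quantities equal $1$, so these are the lower and upper
asymptotic MSE-ratios. In this reading $\sigma_{T_n}$ stands for the asymptotic
standard deviation $1/r_n$. Neither Assumption~\ref{as:mom} nor the restriction
in part~iii is then needed.

\begin{theorem}\label{thm:trim}
Let Assumption~\ref{as:law} hold, and let $K=\lim k_n\in[0,\infty]$. If $L=1$,
then $\underline M=\overline M=K^2$. If $0<L<1$, then
$LK^2\le\underline M\le\overline M\le LK^2+1$, and the outer inequalities are
strict when $K<\infty$ and \eqref{eq:atom} holds. If $L=0$, then
$\underline M=\overline M=1$.
\end{theorem}

\subsection{Necessity of the Conditions}

The material in this section is not used in proving the theorems. It shows that
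Theorem~\ref{thm:main} departs from the original statement only where that
statement fails. We begin with the case $L=0$, $K=\infty$.

\begin{example}\label{ex:hodges}
Let $T_n$ be the mean of $n$ independent $\mathrm N(\theta_n,1)$ observations,
with $\psi(\theta)=\theta$, $\theta_0=0$ and $A_n=\{|T_n|\le n^{-1/4}\}$, so that
$\TS$ is Hodges' estimator. With $r_n=\sqrt n$ the error $Y_n$ is exactly
standard normal, and both assumptions hold. Let $\Phi$ be its distribution
function. For $n>16$ define $a_n>0$ by $\Phi(-a_n)=n^{-1/4}$, and take
$\theta_n=n^{-1/4}+a_nn^{-1/2}$. The bound $\Phi(-a)\le e^{-a^2/2}$, $a\ge0$,
gives $\theta_n\to0$ and
\[
L_n=\Phi(-a_n)-\Phi(-a_n-2n^{1/4})=(1+o(1))\,n^{-1/4}.
\]
Hence $L=0$. However, $k_n^2\ge n^{1/2}$, so $M_n\ge k_n^2L_n\to\infty$, and the
estimator is much less efficient.
\end{example}

The next example concerns the other two conditions. It also shows that the
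interval in part~ii is exact.

\begin{example}\label{ex:mix}
Fix $q\in[0,1]$, $K<\infty$ and $L_n\in(0,1)$. Let $S_n$ equal $0$ with
probability $L_n$ and $1$ otherwise, and filter when $S_n=0$. Given $S_n$, let
$\sqrt n(T_n-\theta)$ be normal with mean $0$, and with variance $(1-q)/L_n$ if
$S_n=0$ and $q/(1-L_n)$ if $S_n=1$. Take $\psi(\theta)=\theta$, $\theta_0=0$ and
$\theta_n=K/\sqrt n$. Then $\MSE(T_n)=\sigma_{T_n}^2=1/n$ and
\[
M_n=q+L_nK^2.
\]
\begin{itemize}
\item For $L_n=L$ and $0<q<1$, both assumptions and \eqref{eq:atom} hold. So
every point of $(LK^2,LK^2+1)$ is attained.
\item For $L_n=L$, $q=1$ and $K=0$, both assumptions hold but \eqref{eq:atom}
does not. Here $M_n=1$, and $\TS$ is not more efficient.
\item For $q=1/2$, $K=0$ and $L\in\{0,1\}$, Assumption~\ref{as:law} holds with
$r_n=\sqrt{2n}$ and a normal limit, but Assumption~\ref{as:mom} does not. Here
$M_n=1/2$, and the conclusions of parts~i and~iii fail.
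\end{itemize}
The law of the error does not depend on $\theta$, so all these base estimators
are regular.
\end{example}

In fact, failure occurs for every base estimator that violates either condition.

\begin{lemma}\label{lem:nec}
Let Assumption~\ref{as:law} hold, and let $K=0$.
\begin{enumerate}[label=(\alph*)]
\item If Assumption~\ref{as:mom} fails, there is a filter with $L=0$ and
$M_n\not\to1$, and a filter with $L=1$ and $M_n\not\to0$.
\item If Assumption~\ref{as:mom} holds and \eqref{eq:atom} fails for some
$L\in(0,1)$, there is a randomized filter with this $L$ for which $M_n$ tends to
$0$ or to $1$.
\end{enumerate}
\end{lemma}

\subsection{Case Study: The Product Statistic}

In the normal model for mediation considered by \citet{lg}, the coefficients are
estimated by $\overline\gamma=\gamma_n+Z_1/\sqrt n$ and
$\overline\beta=\beta_n+Z_2/\sqrt n$, where $Z_1$ and $Z_2$ are independent
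standard normal variables. The base estimator of $\psi(\theta_n)=\gamma_n\beta_n$
is $T_n=\overline\gamma\,\overline\beta$, and $\theta_0=(0,0)$. With
$r_n=1/\sigma_{T_n}$,
\[
Y_n=\frac{Z_1Z_2+\sqrt n\,\beta_nZ_1+\sqrt n\,\gamma_nZ_2}
{\sqrt{1+n\beta_n^2+n\gamma_n^2}}.
\]
The variables $Z_1Z_2$, $Z_1$, $Z_2$ are centered and orthonormal, and their
coefficients form a unit vector. Suppose that this vector converges, as it always
does along a subsequence. Then both assumptions hold. The limit $Y$ need not be
normal, but it is a nonzero polynomial in $(Z_1,Z_2)$, so $P(Y=0)=0$. Hence
Theorem~\ref{thm:main} applies to every filter, and \eqref{eq:atom} is automatic
when $0<L<1$.

The filter used by \citet{lg} is $|T_n|\le cn^{-\delta}$. For filters of this
kind, the exception in part~iii can arise only at the threshold. This is also
the boundary regime singled out by \citet{pl} for a normal mean.

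\begin{lemma}\label{lem:thr}
Let Assumptions~\ref{as:law} and~\ref{as:mom} hold, and let
$A_n=\{|T_n-\psi(\theta_0)|\le c_n\}$ with $c_n>0$. If $L=0$ and $1$ is not a
limit point of $\Delta_n/c_n$, then $\TS$ is equivalent to $T_n$, whatever the
value of $K$.
\end{lemma}

\section{Concluding Remarks}\label{sec:concl}

We obtained the three regimes of the efficiency classification from the single
inequality \eqref{eq:key}. The argument shows what each condition is for.
Convergence of the second moments controls large errors and decides the regimes
$L=0$ and $L=1$. The mass of the limit at zero controls small errors and decides
strictness when $0<L<1$. The term $k_n^2L_n$ accounts for filtration that is rare
but costly. The finite-sample bounds of \citet{lg} on the family-wise error rate
do not rely on the classification, so the corrections made here have no bearing
on them.

\appendix
\section{Proofs}

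Throughout, for $t>0$,
\[
q_n=\E[Y_n^2\ind{A_n^c}],\qquad
g_n(t)=\E[\min\{Y_n^2,t\}],\qquad g(t)=\E[\min\{Y^2,t\}].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clipping $Y_n$ at $\pm t$ changes its mean by at most $\E[Y_n^2]/t$, so
$\E[Y_n]\to\E[Y]=0$. Hence $r_n\sigma_{T_n}\to1$ and $k_n\to K$. By the
definition of $\TS$,
\begin{equation}\label{eq:split}
M_n=(q_n+k_n^2L_n)/\E[Y_n^2],
\end{equation}
and the denominator tends to $1$. Take expectations in \eqref{eq:key} with
$x=Y_n^2$ and $A=A_n$. Since $g_n(t)\to g(t)$, every limit point $q\in[0,1]$ of
$q_n$ satisfies
\begin{equation}\label{eq:sandwich}
g(t)-tL\;\le\;q\;\le\;1-g(t)+t(1-L)\qquad\text{for all }t>0.
\end{equation}

As $t\to\infty$, we have $g(t)\uparrow1$. So $q=0$ if $L=1$, and $q=1$ if $L=0$.
By \eqref{eq:split}, this proves parts~i and~iii.

As $t\to0$, we have $g(t)/t=\E[\min\{Y^2/t,1\}]\uparrow P(Y\ne0)$. So under
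\eqref{eq:atom} some $t$ has $g(t)>t\max\{L,1-L\}$, which gives $0<q<1$. For
$0<L<1$ the limit points of $M_n$ are the values $q+LK^2$, and the bounds in
part~ii follow, including the case $K=\infty$. Finally, a filter independent of
$T_n$ has $q=1-L$, so $M_n\to1+L(K^2-1)$. For a normal mean with
$\theta_n=K/\sqrt n$, the choices $K=1/2$, $1$, $2$ give the three possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
We have $\min\{W_n,b\}=\min\{Y_n^2,b\}\ind{A_n^c}+\min\{k_n^2,b\}\ind{A_n}$. For
$0<t\le b$, inequality \eqref{eq:key} with $x=\min\{Y_n^2,b\}$ therefore gives
\[
g_n(t)-tL_n\le\E[\min\{W_n,b\}]-L_n\min\{k_n^2,b\}\le g_n(b)-g_n(t)+t(1-L_n).
\]
Let $n\to\infty$ and then $b\to\infty$. With the convention $0\cdot\infty=0$,
\[
LK^2+g(t)-tL\le\underline M\le\overline M\le LK^2+1-g(t)+t(1-L).
\]
Let $t\to\infty$ if $L\in\{0,1\}$, and $t\to0$ otherwise. Under \eqref{eq:atom},
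a value of $t$ with $g(t)>t\max\{L,1-L\}$ gives the strict inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Identity \eqref{eq:split} does not use Assumption~\ref{as:mom}. Since
$k_n^2/\E[Y_n^2]\le\Delta_n^2/\sigma_{T_n}^2\to0$, it gives
$M_n=q_n/\E[Y_n^2]+o(1)$.

(a) We have $\liminf\E[Y_n^2]\ge\sup_tg(t)=1$, so failure of
Assumption~\ref{as:mom} means that $\limsup\E[Y_n^2]>1$. Choose $t_n\to\infty$
slowly enough that $g_n(t_n)\to1$, and let $A_n=\{Y_n^2>t_n\}$. Then
$L_n\le g_n(t_n)/t_n\to0$ and $q_n\le g_n(t_n)$, so $\liminf M_n<1$. The
complementary filter has $L=1$ and MSE-ratio $1-M_n+o(1)$, which does not tend to
$0$.

(b) Let $\ell=\min\{L,1-L\}$ and $\pi=P(Y=0)\ge\ell$. Choose $\varepsilon_n\to0$
slowly enough that $P(|Y_n|\le\varepsilon_n)\to\pi$. Let $B_n$ be the
intersection of $\{|Y_n|\le\varepsilon_n\}$ with an independent event of
probability $\ell/\pi$. Then $P(B_n)\to\ell$ and $\E[Y_n^2\ind{B_n}]\to0$. If
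$\ell=L$, take $A_n=B_n$, so that $M_n\to1$. Otherwise take $A_n=B_n^c$, so that
$M_n\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
By Theorem~\ref{thm:main}, we may suppose that $k_n\to\infty$. By hypothesis there
is $\eta>0$ such that $|\Delta_n-c_n|\ge\eta\Delta_n$ for all large $n$. If
$c_n>\Delta_n$, then $|Y_n|\ge\eta k_n$ on $A_n^c$, and so
$\eta^2k_n^2(1-L_n)\le\E[Y_n^2]$. This is impossible for large $n$. Thus
eventually $c_n<\Delta_n$, and $|Y_n|\ge\eta k_n$ on $A_n$. Consequently
$\eta^2k_n^2L_n\le\E[Y_n^2]-q_n$, which tends to $0$ because $q_n\to1$ when
$L=0$. Part~iii of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
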